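\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Removing the Price of Anarchy by Local Scheduling\\ in Networks with Regular Heterogeneous Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study selfish routing of several types of traffic when each edge may choose the order in which it serves its packets. Under neutral service the price of anarchy grows with the degree of the delay functions, the number of types and the disparity between the types. We show that differentiated service can remove this inefficiency. We assume that delays are \emph{regular}: the delay of a packet is a smooth, nondecreasing, quasi-convex function, common to all types, of the traffic served ahead of it. This covers the convex decomposable $\theta$-complete polynomials of Kapoor and Shin and the usual polynomial delays for one type.

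For every $\eps\in(0,1)$ we give a local policy that only reorders packets. It uses no money and knows neither the network nor the demands. It reads a packet's type, its destination, a lottery ticket, and a label written by earlier edges. In every non-atomic multi-commodity network an equilibrium exists, every equilibrium flow is exactly optimal, and the total delay is at most $1+\eps$ times the minimum over all routings and all service orders. With one type the price of anarchy is exactly $1$. If the ticket, the destination or the label is withheld, every local reordering policy loses a factor $\Omega(\theta/\log\theta)$ for delays of degree $\theta$.

For atomic flows with rates at most $w$, on a fixed network with fixed total demand, a one-bit version of the policy makes every mixed equilibrium optimal up to an additive $O(w)$. Under a variant based on seniority, every sequence of sufficiently improving moves stops at such a near-optimal routing.
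\end{abstract}

\section{Introduction}
Roads carry cars and trucks, and computer networks carry traffic of many service classes. Each type affects the delay of an edge in its own way, and each user picks the route that is fastest for that user. The loss caused by this behavior is measured by the \emph{price of anarchy} (PoA), the worst ratio between the total delay at a Nash equilibrium and the minimum total delay.

Kapoor and Shin \cite{KS} studied the PoA when the delay of an edge depends on the vector of flows of $k$ types. They found that it can be much larger than with one type. One of their motives was the net-neutrality debate. They read their bounds as evidence that differentiating between types of traffic can make selfish routing worse, and they left the analysis of priority models and differentiated services as a topic for further work.

We ask how efficient selfish routing can be if the differentiation is \emph{designed}. An edge may serve its packets in any order. It may not charge them or hold them back, and it sees only the packets that cross it. We show that for regular delays, a class defined below, this is enough to make every non-atomic equilibrium flow optimal in every network.

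The proof has two ideas. The first concerns heterogeneity. The total delay of a neutral edge is not convex in the flow vector, even for affine delays, so marginal costs can lead users to a poor local optimum. We prove that it becomes convex once the edge serves the types in the best order. The second concerns incentives. It is not necessary for every user to face marginal costs. It suffices that, for each edge, type and destination, a few users of that edge face marginal costs \emph{on the whole rest of their route}. If the edge should not be used, these users leave and others take their role, so the situation is not an equilibrium. We select them by lottery tickets, identify them to later edges by a label, and impose the marginal cost by sending some of their packets to the back of the queue.

\paragraph{Previous Work:}
With one type and neutral service the PoA is $4/3$ for affine delays \cite{RT} and $\Theta(\theta/\log\theta)$ for polynomials of degree $\theta$ \cite{R}. Multi-class equilibria go back to Dafermos \cite{D}. For decomposable $\theta$-complete polynomials, whose coefficients have ratio at most $a_{max}$, Kapoor and Shin \cite{KS} give a lower bound of $\Omega(a_{max}(k-1)^{\theta-1})$ and an upper bound of $(\theta+1)a_{max}k^{\theta-1}$. Related bounds for autonomous and human-driven vehicles are in \cite{LCP}.

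The classical remedy is money. Marginal-cost tolls are optimal for one type \cite{BMW}, and so are suitable fees for priority lanes with affine delays \cite{LSU}. With several types and affine delays, tolls computed from an optimal flow are optimal, but flow-dependent marginal-cost tolls can be very inefficient \cite{LP}. Tolls lose much of their value when payments count as a cost \cite{CDR}.

Coordination mechanisms \cite{CKN} use no money. By increasing delays, Christodoulou, Mehlhorn and Pyrga \cite{CMP} get below $4/3$ for affine delays on any fixed number of parallel links. D\'iaz et al.\ \cite{DGKMS} approach the optimum for one type by giving the users of an edge unequal delays. As we understand their model, its users judge a route by its worst-case delay; ours minimize their own expected delay. Cole et al.\ \cite{CCGMO} obtain constant bounds for atomic jobs on unrelated machines.

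The closest work is on priorities. Our model of an edge is, for one type, that of Farzad, Olver and Vetta \cite{FOV}. They show that priorities give PoA $1$ on parallel links, but that arbitrary priorities in multi-commodity networks give $(\theta+1)^{\theta+1}$. For a single queue, Hassin \cite{H} and Haviv and Oz \cite{HO} obtain optimal joining behavior by making the marginal customer the last to be served. Haviv and Oz do this with priorities drawn before the customers decide. We take both the last-place principle and the lottery from these papers. Concentrating a sanction on a few ordered agents is also a known idea in law enforcement \cite{LS}. For affine delays, our convexity lemma reduces to the positive semidefiniteness of the matrix $[\min(a_i,a_j)]$, which is used in \cite{S,CCGMO}. To our knowledge the labels, the general convexity lemma and the resulting guarantees for arbitrary networks are new.

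\paragraph{Motivation}
\emph{Transportation Networks.} Delay functions in which vehicles of different types take up different amounts of road \cite{LCP} are regular. Our result describes what control of the order of passage could achieve in place of tolls.

\emph{Computer Networks.} Routers already choose a service order and rewrite priority fields. With one type, our policy serves all but an $\eps$ fraction of the traffic of each edge neutrally. Thus, in this model, an arbitrarily small departure from neutrality removes the entire loss from selfish routing.

\subsection{Model and Definitions}
Let $G=(V,E)$ be a directed network with $n$ vertices and $m$ edges, possibly parallel. There are $k$ types of traffic and finitely many commodities. Commodity $q$ has a type, a source $s_q$, a destination $t_q\ne s_q$, a requirement $r_q>0$, and a nonempty set $\mathcal P_q$ of all simple $s_q$-$t_q$ paths. Put $r=\sum_q r_q$. A \emph{group} consists of all commodities with the same type and destination, and $K$ is the number of groups. For a feasible flow $f$, let $f(e)\in\R^k_+$ be the vector of flows of the types on $e$, and let $f_\gamma(e)$ be the flow of group $\gamma$ on $e$. We write $|x|$ for the $\ell_1$ norm and $x\circ y$ for the coordinatewise product.

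Delays are \emph{decomposable} in the sense of \cite{KS}: under neutral service all packets on $e$ have the same delay $\Phi_e(f(e))$. The usual social optimum is $C_{SO}=\min_f\sum_e|f(e)|\,\Phi_e(f(e))$.

To describe other service orders we make a modeling assumption. The delay of a packet is a function $g_e(x)$ of the vector $x$ of traffic that has priority over it, and neutral service is a uniformly random order. Then $\Phi_e(x)=\int_0^1 g_e(sx)\,ds$, which forces
\[ g_e(x)=\Phi_e(x)+x\cdot\nabla\Phi_e(x). \]
For an $M/M/1$ queue of capacity $u$ this gives $u/(u-x)^2$, the exact delay under preemptive priorities.

\begin{definition}
A decomposable delay $\Phi_e$ is \emph{regular} if $g_e$ is nonnegative, twice continuously differentiable, nondecreasing in each coordinate, and quasi-convex (its sublevel sets are convex) on $\R^k_+$.
\end{definition}

There are two main examples.
\begin{itemize}
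\item $\Phi_e=Q+b$, where $b\ge0$ and $Q$ is a convex homogeneous polynomial of degree $\theta$ with nonnegative coefficients. Here $g_e=(\theta+1)Q+b$. This includes every convex decomposable $\theta$-complete polynomial of \cite{KS}.
\item $\Phi_e(x)=\ell(\sum_i a_ix_i)$, where $a_i\ge0$, $\ell\ge0$ is smooth and $W\ell(W)$ is convex. Here $g_e$ is a nondecreasing function of a linear form. The $a_i$ may vary from edge to edge.
\end{itemize}

We omit the subscript $e$ when one edge is considered. Let $Y$ be the set of maps $y:[0,1]\to[0,1]^k$ with nondecreasing coordinates and $\sum_i y_i(s)=ks$. An element of $Y$ is a \emph{service order}: by stage $s$, a fraction $y_i(s)$ of type $i$ has been placed in the queue. Each packet takes a uniformly random place within its type. At load $x$, the expected delay of type $i$ and the total delay are
\[ \nu_i(x,y)=\int_0^1 g(x\circ y(s))\,dy_i(s),\qquad H(x,y)=\sum_i x_i\,\nu_i(x,y). \]
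So $H(x,y)$ is the integral of $g(z)\,d|z|$ along the curve $z=x\circ y$. Every continuous nondecreasing curve from $0$ to $x$ has this form after reparametrization.

The maps in $Y$ are uniformly Lipschitz, so $Y$ is compact under uniform convergence. The functions $\nu_i$ are jointly continuous, since the integrands converge uniformly and the measures $dy_i$ converge weakly. We may therefore define
\[ c(x)=\min_{y\in Y}H(x,y),\qquad C^*(f)=\sum_e c_e(f(e)),\qquad \OPT=\min_f C^*(f). \]
A flow is \emph{optimal} if it attains $\OPT$. This benchmark optimizes the routes and the service orders together, so $\OPT\le C_{SO}$. For $k=1$ all orders have the same total delay, and $\OPT=C_{SO}$.

Every packet carries a \emph{header}. Under a \emph{local reordering policy}, each edge chooses a (random) service order and may rewrite headers. It uses only its own delay function and the headers of its own traffic, and it treats equal headers alike. The edge thereby assigns to every possible header an expected delay between $g_e(0)$ and $g_e(f(e))$. Our headers contain the type, the destination, a \emph{ticket} and a \emph{label}. Users cannot forge them.

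In the non-atomic game, the tickets $\tau$ within each commodity are uniformly distributed on $[0,1]$, and users know their tickets when they choose their paths. A \emph{profile} consists of measurable densities $\xi^q_P(\tau)\ge0$ with $\sum_{P\in\mathcal P_q}\xi^q_P(\tau)=r_q$. A single user does not affect the state of any edge. Let $D^q_P(\tau)$ be the delay that a user of commodity $q$ with ticket $\tau$ has, or would have, on $P$. The \emph{regret} of a user on $P$ is $D^q_P(\tau)-\min_{P'\in\mathcal P_q}D^q_{P'}(\tau)$. Let $C$ and $R$ be the integrals of delay and of regret over all users. A profile is a \emph{Nash equilibrium} if $R=0$.

\subsection{Results}
All upper bounds assume regular delays.

\paragraph{Results for Non-atomic Network Flows:} (See also Table~\ref{tab}.)
\begin{itemize}
\item The cost $c$ of an optimally ordered edge is convex (Lemma~\ref{lem:convex}).
\item For every $\eps\in(0,1)$ there is a local reordering policy, the \emph{demotion policy}, under which a Nash equilibrium exists in every network. Every equilibrium flow is optimal, and
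\[ C\le(1+\eps)\OPT\le(1+\eps)C_{SO}. \]
For one type, $C=C_{SO}$ (Theorem~\ref{thm:main}). These bounds do not depend on the network, the degree, the number of types or $a_{max}$.
\item The guarantee is robust. On a fixed instance and for fixed $\eps$, small total regret $R$ adds only $O(\sqrt R)$ to the cost (Lemma~\ref{lem:robust}).
\item The ticket, the destination and the label are each needed. Without any one of them, no local reordering policy improves on the order of the neutral PoA for one type (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Service & one type & $k$ types\\
\hline\hline
Neutral & $\Theta(\theta/\log\theta)$ \cite{R} & $\Omega(a_{max}(k-1)^{\theta-1})$ \cite{KS}\\
\hline
Worst-case priorities & $(\theta+1)^{\theta+1}$ \cite{FOV} & \\
\hline
Demotion [Theorem~\ref{thm:main}] & $1$ & at most $1+\eps$\\
\hline
\end{tabular}
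\caption{PoA for non-atomic flows with regular polynomial delays of degree $\theta$.}\label{tab}
\end{table}

\paragraph{Results for Atomic Network Flows:}
Suppose each user sends a rate of at most $w$ along one path. Under neutral service the PoA is $\Omega(a_{max})$ for affine delays however small $w$ is, since the two-edge example of \cite{KS} survives when its demands are divided among many users. Let $L$ be the Lipschitz constant defined after Lemma~\ref{lem:grad}.
\begin{itemize}
\item With one-bit labels, every mixed Nash equilibrium has expected cost at most $\OPT+6n^2mKLrw$ (Theorem~\ref{thm:mixed}).
\item If seniority replaces tickets, every sequence of moves that each gain more than $4nmKLw$ is finite. When no such move is left, the cost is at most $\OPT+8n^2mKLrw$. On a fixed instance with $N$ equal users this takes $O(N^2)$ moves (Theorem~\ref{thm:dyn}).
\end{itemize}

\subsection{Organization of the paper}
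Section~\ref{sec:non} treats non-atomic flows. It proves the convexity lemma and the lower bounds, and then defines and analyzes the policy. Section~\ref{sec:atomic} treats atomic flows, and Section~\ref{sec:conc} states the limits of the results.

\section{Part I: The Non-Atomic Case}\label{sec:non}

\subsection{Convexity under Optimal Service Orders}
Consider the affine delay $\Phi(x)=\sum_ia_ix_i$. The neutral cost $|x|\Phi(x)$ is convex only if all $a_i$ are equal. If the types are served in increasing order of $a_i$, the cost is $\sum_{i,j}\min(a_i,a_j)x_ix_j$, which is always convex. The same happens for every regular delay.

\begin{lemma}\label{lem:convex}
If $\Phi$ is regular, then $c$ is convex on $\R^k_+$.
\end{lemma}
\begin{proof}
Subtracting $g(0)$ from $g$ changes $c$ by a linear function, so assume $g(0)=0$. Consider a continuous nondecreasing curve from $0$ to $x$. For $\lambda\ge0$, let $x^\lambda$ be its last point at which $g\le\lambda$. The traffic with delay above $\lambda$ has mass $|x|-|x^\lambda|$. Hence the total delay along the curve is
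\begin{equation}\label{eq:layer}
\int_0^\infty\big(|x|-|x^\lambda|\big)\,d\lambda .
\end{equation}
Take optimal curves for two loads $x$ and $\tilde x$, and let $\alpha\in[0,1]$. Put
\[ z=\alpha x+(1-\alpha)\tilde x,\qquad z^\lambda=\alpha x^\lambda+(1-\alpha)\tilde x^\lambda . \]
The points $z^\lambda$ are nondecreasing in $\lambda$ and lie between $0$ and $z$. By quasi-convexity, $g(z^\lambda)\le\lambda$.

These points, together with $0$ and $z$, form a chain in the coordinatewise order. Parametrize the chain by $|\cdot|$, take its closure, and fill each gap with a segment. The result is a continuous nondecreasing curve from $0$ to $z$ through every $z^\lambda$. Its last point with $g\le\lambda$ is at least $z^\lambda$. So \eqref{eq:layer} gives
\[ c(z)\le\int_0^\infty\big(|z|-|z^\lambda|\big)\,d\lambda=\alpha c(x)+(1-\alpha)c(\tilde x).\qedhere \]
\end{proof}

Next we show that the marginal cost of a type lies between its delay in an optimal order and the delay of the last place. This will let an edge impose the marginal cost by reordering alone.

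\begin{lemma}\label{lem:grad}
If $\Phi$ is regular, then $c$ has a locally Lipschitz gradient $\mu$ on $\R^k_+$ (one-sided on the boundary). For every $x$ there is an optimal order $y^x$ such that, for all $i$,
\[ g(0)\le\nu_i(x,y^x)\le\mu_i(x)\le g(x). \]
\end{lemma}
\begin{proof}
On a bounded box, the Hessians of the functions $H(\cdot,y)$ have norm at most some $M$ independent of $y$. Thus $\frac M2\|x\|_2^2-c(x)$ is a maximum of convex functions and is convex. Since $c$ is also convex, its mollifications have Hessians between $0$ and $MI$. Hence $c$ has an $M$-Lipschitz gradient in the interior of the box. As $c$ is continuous, the Lipschitz extension of this gradient is its gradient on the closed box.

Let $x$ have positive coordinates and let $y$ be optimal for $x$. The function $H(\cdot,y)-c$ is nonnegative and vanishes at $x$. Since $g$ is nondecreasing,
\[ \mu_i(x)=\partial_iH(x,y)=\nu_i(x,y)+\sum_jx_j\,\partial_i\nu_j(x,y)\ge\nu_i(x,y). \]
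For $x$ on the boundary, take interior points converging to $x$ whose optimal orders converge in $Y$. By continuity the limit order is optimal for $x$ and satisfies the same inequality.

Finally, let $\mathbf e_i$ be the $i$th unit vector. Serving $\delta$ extra units of type $i$ last gives $c(x+\delta\mathbf e_i)\le c(x)+\delta g(x+\delta\mathbf e_i)$. Hence $\mu_i(x)\le g(x)$. The bound $g(0)\le\nu_i$ is immediate.
\end{proof}

Fix one such $y^x$ for each edge and each load. Let $L>0$ be a common Lipschitz constant, for the norm $|\cdot|$, of all $g_e$ and $\mu_{e,i}$ on $\{x\in\R^k_+:|x|\le r\}$. The policies do not use $L$.

We need some notation for shortest paths. Suppose each edge has a length $\mu_{e,i}\ge0$ for each type $i$. For a group $\gamma$ of type $i$, write $\mu(P)$ for the length of a path $P$, and $d_\gamma(v)$ for the distance from $v$ to the destination of $\gamma$. The \emph{slack} of an edge $e=(u,v)$ from which this destination can be reached is
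\[ \Delta_{e,\gamma}=\mu_{e,i}+d_\gamma(v)-d_\gamma(u)\ge0 . \]
Every $P\in\mathcal P_q$, for $q$ in $\gamma$, satisfies $\mu(P)=d_\gamma(s_q)+\sum_{e\in P}\Delta_{e,\gamma}$.

Given $e=(u,v)\in P$, we define the \emph{shortcut} $P^e$ as follows. Let $S$ be a shortest simple path from $u$ to the destination, and let $u'$ be the first vertex of $P$ that lies on $S$. Let $A$ be the part of $P$ up to $u'$, let $B$ be the part of $P$ from $u$ on, and let $B'$ be the part of $S$ from $u'$ on. Then $A$ and $B$ have no common edge, and $P^e=AB'$ is a simple path. Since $\mu(B)\ge d_\gamma(u)+\Delta_{e,\gamma}$ and $\mu(B')\le d_\gamma(u)$,
\begin{equation}\label{eq:short}
\mu(B)-\mu(B')\ge\Delta_{e,\gamma}.
\end{equation}

\begin{lemma}\label{lem:gap}
Let $f$ be a feasible flow, and use the lengths $\mu_{e,i}(f(e))$. Then
\[ C^*(f)-\OPT\le\sum_{e,\gamma}f_\gamma(e)\Delta_{e,\gamma}, \]
where the sum is over the pairs with $f_\gamma(e)>0$. If $f$ is optimal, the sum is zero.
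\end{lemma}
\begin{proof}
The sum equals the maximum of $\sum_e\mu_e(f(e))\cdot(f(e)-\hat f(e))$ over feasible $\hat f$, which is attained by routing on shortest paths. The inequality follows from Lemma~\ref{lem:convex}. The last claim is the first-order condition for a minimum.
\end{proof}

\subsection{Lower Bounds on PoA for Smaller Headers}
We first show what an edge has to know.

\begin{theorem}\label{thm:lower}
Consider one type of traffic and a local reordering policy of one of the following kinds.
\begin{enumerate}
\item[(a)] (No label.) A header contains only the ticket and the destination.
\item[(b)] (No destination.) A header contains only the ticket, the source and data written by earlier edges.
\item[(c)] (No ticket.) All users of the same commodity and path start with the same header.
\end{enumerate}
For every integer $\theta\ge1$ there is an instance, with one delay $x^\theta$ and all other delays constant, in which every Nash equilibrium has
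\[ C\ge\frac{\theta+1}{1+4\ln(\theta+1)}\,C_{SO}. \]
\end{theorem}
\begin{proof}
Put $\delta=\ln(\theta+1)/(\theta+1)$, and let $e$ be the edge with delay $x^\theta$. On an edge with constant delay, every order gives every packet that delay.

For (a) and (b) we use a \emph{captive} commodity of requirement $1-\delta$, whose only path is $e$, and a \emph{flexible} commodity of requirement $2\delta$. The flexible commodity has a direct edge of delay $2$, and a path consisting of $e$ and an edge of delay $0$. In (a) the zero edge precedes $e$, so the two commodities share their destination. In (b) it follows $e$, so they share their source. In both cases the delay on $e$ is a function $D(\tau)$ of the ticket alone.

If at most half of the flexible users take the direct edge, then $e$ has load at least $1$ and $C\ge1$. Otherwise, the equilibrium condition gives $D(\tau)\ge2$ on a set of tickets of measure at least $1/2$. Every user with such a ticket has delay at least $2$, so again $C\ge1$. Sending all flexible users on the direct edge shows that
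\[ C_{SO}\le(1-\delta)^{\theta+1}+4\delta\le\frac{1+4\ln(\theta+1)}{\theta+1}. \]

For (c), take one commodity of requirement $1$, the edge $e$, and a parallel edge of delay $2$. All users of $e$ have the same header, so at load $x$ each has delay $x^\theta\le1$. At equilibrium everyone uses $e$ and $C=1$, while $C_{SO}\le(1-\delta)^{\theta+1}+2\delta$.
\end{proof}

\subsection{The Demotion Policy}
Fix $\eps\in(0,1)$. The policy has a rule for labels and a rule for service.

\paragraph{Labels:}
The \emph{rank} of a ticket $\tau$ of group $\gamma$ on edge $e$ is the smaller of two masses: the traffic of $\gamma$ on $e$ with tickets below $\tau$, and that with tickets above $\tau$. A packet starts with label $\infty$. Before serving it, each edge replaces the label by the minimum of the label and the packet's rank there. Thus labels never increase along a path, and they do not depend on the edges that come later.

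\begin{lemma}\label{lem:labels}
In any profile and on any edge, the labels have an atomless distribution, and the traffic with label at most $p$ has mass at most $2mKp$.
\end{lemma}
\begin{proof}
The tickets of a group on an edge have an atomless distribution. So the mass below a user's ticket is distributed uniformly with density $1$, and the ranks have density at most $2$. A user's label equals that user's rank on some edge of the path. Summing over the $mK$ pairs of an edge and a group proves both claims.
\end{proof}

\paragraph{Service:}
Consider an edge with load $x$. If $x=0$ or $g(x)=0$, every order gives every packet the delay $g(x)$, which equals $\mu_i(x)$ by Lemma~\ref{lem:grad}. Otherwise $0<c(x)\le|x|g(x)$, and the edge acts as follows.
\begin{enumerate}
\item It finds the largest $h$ for which the traffic with label below $h$ has mass at most $\eps c(x)/g(x)$. By Lemma~\ref{lem:labels}, $h>0$ and this mass equals $\eps c(x)/g(x)\le\eps|x|$. Put $\psi(p)=\max\{0,1-p/h\}$.
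\item It \emph{demotes} each packet of type $i$ and label $p$ with probability $\pi_i\psi(p)$, for a vector $\pi\in[0,1]^k$ specified below. Let $z\in\R^k_+$ be the demoted traffic.
\item It serves the traffic $x-z$ first, in the order $y^x$. It then serves the demoted packets in decreasing order of label.
\end{enumerate}
Write $\nu_i'=\nu_i(x-z,y^x)$. The vector $\pi$ is a solution, selected by any fixed rule, of
\begin{equation}\label{eq:calib}
(1-\pi_i)\,\nu'_i+\pi_i\,g(x)=\mu_i(x)\qquad(1\le i\le k).
\end{equation}
To see that one exists, recall the Poincar\'e--Miranda theorem \cite{Ku}: a continuous map $T:[0,1]^k\to\R^k$ has a zero if, for each $i$, we have $T_i\le0$ on the face $\pi_i=0$ and $T_i\ge0$ on the face $\pi_i=1$. Let $T_i$ be the left side of \eqref{eq:calib} minus the right side. It is continuous because $z$ is linear in $\pi$. The sign conditions hold because $\nu_i'\le\nu_i(x,y^x)\le\mu_i(x)\le g(x)$.

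\begin{lemma}\label{lem:policy}
Put $\Lambda=10mKL/\eps$. On an edge with load $x$, the delay $D_i(p)$ of a packet of type $i$ and label $p$ satisfies
\begin{equation}\label{eq:sandwich}
\mu_i(x)-\Lambda p\le D_i(p)\le\mu_i(x).
\end{equation}
The total delay on the edge is at most $(1+\eps)c(x)$, and it equals $c(x)$ if $k=1$.
\end{lemma}
\begin{proof}
The claims are clear if $x=0$ or $g(x)=0$. Otherwise let $z(p)$ be the demoted traffic with label at most $p$. Then
\[ D_i(p)=\big(1-\pi_i\psi(p)\big)\nu_i'+\pi_i\psi(p)\,g(x-z(p)). \]
Subtracting this from \eqref{eq:calib} gives
\begin{equation}\label{eq:diff}
\mu_i(x)-D_i(p)=\pi_i\big(1-\psi(p)\big)\big(g(x)-\nu_i'\big)+\pi_i\psi(p)\big(g(x)-g(x-z(p))\big).
\end{equation}
Both terms are nonnegative. By Lemma~\ref{lem:labels}, the second is at most $2mKLp$.

For the first, put $\delta=\min\{|x|,\,g(x)/(2L)\}$. In any order, the last $\delta$ units of traffic have delay at least $g(x)/2$. So $c(x)\ge\delta g(x)/2$, and Lemma~\ref{lem:labels} gives $2mKh\ge\eps c(x)/g(x)\ge\eps\delta/2$. Also $g(x)-\nu_i'\le\min\{L|x|,g(x)\}\le2L\delta$. Since $1-\psi(p)\le p/h$, the first term is at most $8mKLp/\eps$. This proves \eqref{eq:sandwich}.

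Packets with label at least $h$ are not demoted. They have delay at most $\nu_i(x,y^x)$, and so contribute at most $c(x)$. The others have mass $\eps c(x)/g(x)$ and delay at most $g(x)$. For $k=1$ every order has total delay $c(x)$.
\end{proof}

\subsection{Existence of Equilibrium}
\begin{lemma}\label{lem:exist}
Under the demotion policy, every instance with regular delays has a Nash equilibrium.
\end{lemma}
\begin{proof}
Among the optimal flows choose $f$ to minimize $\sum_e|f(e)|$. The edges used by any one group then form an acyclic graph. Otherwise we could cancel a cycle and decompose the remaining flow to the group's destination into paths. This would not increase $C^*$, because $\mu\ge0$. Use the lengths $\mu_{e,i}(f(e))$. By Lemma~\ref{lem:gap}, every edge used by a group has slack zero for that group.

For each group $\gamma$, visit the vertices of its acyclic graph in topological order. At a vertex $v$ other than the destination, the users of $\gamma$ who start at $v$ or arrive at $v$ have an atomless distribution of tickets. Partition $[0,1]$ into intervals, one for each edge $e$ leaving $v$ with $f_\gamma(e)>0$, so that the interval of $e$ contains mass $f_\gamma(e)$. Send each user along the edge whose interval contains the user's ticket. This defines a profile with the same edge flows as $f$.

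Consider a user on $P$ and another path $P'$ of the same commodity. Let $v$ be the vertex where they first separate. The user's labels and delays before $v$ are the same on both paths. By \eqref{eq:sandwich}, the delay on the rest of $P$ is at most its length, which is $d_\gamma(v)$.

On the edge by which $P'$ leaves $v$, the group has either no traffic, or only tickets from an interval that does not contain the user's ticket. So the user's rank there is $0$, and the label is $0$ on all the rest of $P'$. By \eqref{eq:sandwich}, the delay on the rest of $P'$ equals its length, which is at least $d_\gamma(v)$. Hence no user has positive regret.
\end{proof}

\subsection{PoA in $k$-Type Non-atomic Networks}
We bound the cost of an arbitrary profile in terms of its regret. The bound shows that the result does not rest on exact optimization by a set of users of measure zero.

\begin{lemma}\label{lem:robust}
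Under the demotion policy with regular delays, let a profile have flow $f$ and total regret $R$. For every $\alpha\in(0,1]$,
\[ C^*(f)-\OPT\le m\Big(\frac R\alpha+\alpha\,n\Lambda r^2\Big). \]
In particular, $C\le(1+\eps)\big(\OPT+2mr\sqrt{n\Lambda R}\big)$ whenever $R\le n\Lambda r^2$.
\end{lemma}
\begin{proof}
Use the lengths $\mu_{e,i}(f(e))$. Consider a user of group $\gamma$ on a path $P$, with rank $p$ on an edge $e\in P$. Compare $P$ with the shortcut $P^e=AB'$. The delay on $A$ is the same on both paths. On $B$ the user's label is at most $p$, so the delay on $B$ is at least $\mu(B)-n\Lambda p$. The delay on $B'$ would be at most $\mu(B')$. Any edges of $P$ between $A$ and $B$ have nonnegative delay. By \eqref{eq:short}, the user's regret is at least $\Delta_{e,\gamma}-n\Lambda p$.

Now fix $e$. From each group $\gamma$, take the mass $\alpha f_\gamma(e)$ of its users on $e$ with the lowest tickets. Their ranks on $e$ are at most $\alpha r$. The groups are disjoint and all regrets are nonnegative, so
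\[ R\ge\sum_\gamma\alpha f_\gamma(e)\big(\Delta_{e,\gamma}-n\Lambda\alpha r\big)\ge\alpha\sum_\gamma f_\gamma(e)\Delta_{e,\gamma}-\alpha^2n\Lambda r^2 . \]
Divide by $\alpha$, sum over $e$, and apply Lemma~\ref{lem:gap}. For the last claim, take $\alpha=\sqrt{R/(n\Lambda r^2)}$, or let $\alpha\to0$ if $R=0$. Then use $C\le(1+\eps)C^*(f)$, from Lemma~\ref{lem:policy}.
\end{proof}

Together these lemmas give our main result.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$. In every non-atomic multi-commodity network with regular delays, the demotion policy admits a Nash equilibrium. Every Nash equilibrium has an optimal flow, and its total delay satisfies
\[ C\le(1+\eps)\OPT\le(1+\eps)C_{SO}. \]
With one type of traffic, $C=C_{SO}$. At most an $\eps$ fraction of the traffic on each edge is demoted.
\end{theorem}
\begin{proof}
Existence is Lemma~\ref{lem:exist}. At an equilibrium $R=0$, so letting $\alpha\to0$ in Lemma~\ref{lem:robust} gives $C^*(f)=\OPT$. The bounds on $C$ follow from Lemma~\ref{lem:policy}, and the last claim from step~1 of the policy.
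\end{proof}

Two remarks apply when $k=1$. First, $\mu=g$, so $\pi=1$ solves \eqref{eq:calib}. Any threshold $h>0$ will do, such as the one below which an $\eps$ fraction of the labels lie. Indeed, \eqref{eq:diff} then gives \eqref{eq:sandwich} with a finite $\Lambda$ depending on the profile, which is all that Theorem~\ref{thm:main} needs. So an edge need not even know its own delay function.

Second, the theorem holds for $M/M/1$ delays if we consider only profiles with all loads below capacity, provided that one exists. An optimal flow then exists because the cost tends to infinity at capacity. The proofs need a Lipschitz constant for $g_e$ only on $[0,f(e)]$.

\section{Part II: PoA for Atomic Flows}\label{sec:atomic}
There are now finitely many users. User $j$ has a type, a source $s_j$, a destination and a rate $w_j\in(0,w]$, and chooses one simple path. The rates sum to $r$. A user's delay is the expected delay of that user's packets, and $C$ is the sum of rate times delay. Groups are defined as before. We keep the benchmark $\OPT$, which allows flows to split and is therefore at most the atomic optimum. Delays are regular throughout.

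\subsection{A One-Bit Policy}
Users have fixed, distinct tickets. In each group, each edge \emph{marks} the users with the lowest and the highest ticket among those who use it. A mark remains for the rest of the path. The marked users in the whole network have total rate at most
\[ \beta=2mKw . \]
An edge with load $x$ demotes each marked packet of type $i$ with a probability $\pi_i$ that satisfies
\[ (1-\pi_i)\,\nu_i(x,y^x)+\pi_i\,g(x)=\mu_i(x). \]
Such a $\pi_i\in[0,1]$ exists by Lemma~\ref{lem:grad}. The edge serves the other packets first, in the order $y^x$, and then the demoted packets in random order.

\begin{lemma}\label{lem:bit}
In any pure profile with flow $f$, the following hold.
\begin{enumerate}
\item[(a)] On an edge with load $x$, a user of type $i$ has delay at most $\mu_i(x)$. A marked user has delay at least $\mu_i(x)-L\beta$.
\item[(b)] If one user changes path but keeps an initial segment $A$, that user's delay on each edge of $A$ changes by at most $L\beta$.
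\item[(c)] $C\le C^*(f)+nLr\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define a user's \emph{nominal delay} on an edge to be $\mu_i(x)$ if the user is marked there, and $\nu_i(x,y^x)$ otherwise. The demoted traffic $z$ has $|z|\le\beta$. A packet that is not demoted has delay $\nu_i(x-z,y^x)$, which lies in $[\nu_i(x,y^x)-L\beta,\ \nu_i(x,y^x)]$. A demoted packet has delay in $[g(x)-L\beta,\ g(x)]$. So every user's delay is at most the nominal delay, and at least the nominal delay minus $L\beta$. This gives (a).

In (b), each edge of $A$ keeps the same set of users. The mover's marks on $A$, and hence the mover's nominal delays on $A$, do not change.

For (c), giving every user the delay $\nu_i(x,y^x)$ would cost $C^*(f)$. A mark adds at most $g(x)-g(0)\le Lr$ on each of at most $n$ edges, and the marked users have total rate at most $\beta$.
\end{proof}

\subsection{An Upper Bound on PoA}
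The game is finite, so it has a mixed Nash equilibrium by Nash's theorem. We bound the cost of all mixed equilibria.

\begin{theorem}\label{thm:mixed}
Under the one-bit policy with regular delays, every mixed Nash equilibrium satisfies
\[ \mathbb E[C]\le\OPT+6n^2mKLrw . \]
\end{theorem}
\begin{proof}
Let $f$ be the random flow, and use the lengths $\bar\mu_{e,i}=\mathbb E[\mu_{e,i}(f(e))]$. Users randomize independently. Replacing one user's random path by a fixed path changes each load by at most $w$, and so changes the expectation of each $\mu_{e,i}(f(e))$ by at most $Lw$.

Suppose group $\gamma$ uses edge $e$ with positive probability. Among its users who do so, let $j$ have the lowest ticket. Let $P\ni e$ be in the support of $j$'s strategy. When $j$ takes $P$, then almost surely $j$ is marked at $e$, and hence on all of $B$.

Compare $P$ with the shortcut $P^e=AB'$, using Lemma~\ref{lem:bit}. The expected delay of $j$ on $B$ is at least $\bar\mu(B)$, less $L\beta+Lw$ per edge. On $B'$ it would be at most $\bar\mu(B')$, plus $Lw$ per edge. On $A$ it would rise by at most $L\beta$ per edge. The segments $A$ and $B$ have at most $n$ edges together, and $B'$ has at most $n$. Since $P$ is a best response, \eqref{eq:short} and $2w\le\beta$ give
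\[ \Delta_{e,\gamma}\le nL\beta+2nLw\le2nL\beta . \]
Let $d_j$ be the distance from $s_j$ to the destination of user $j$. It follows that every path in the support of user $j$ has length at most $d_j+2n^2L\beta$.

Let $\hat f$ be an optimal flow. By convexity,
\[ \mathbb E[C^*(f)]-\OPT\le\mathbb E\Big[\sum_e\mu_e(f(e))\cdot f(e)\Big]-\sum_e\bar\mu_e\cdot\hat f(e). \]
Write the first term as a sum over users, and condition each summand on that user's path. This bounds it by $\sum_jw_j(d_j+2n^2L\beta+nLw)$. The second term is at least $\sum_jw_jd_j$. Lemma~\ref{lem:bit}(c) and $n\ge2$ now give
\[ \mathbb E[C]-\OPT\le rL\,(2n^2\beta+nw+n\beta)\le3n^2Lr\beta=6n^2mKLrw.\qedhere \]
\end{proof}

\subsection{Convergence under Seniority}
Tickets can be replaced by information that an edge collects for itself. In the \emph{seniority policy}, each edge keeps its users in the order in which they joined it, starting from an arbitrary order. In each group it marks the most recent user. A user who changes path keeps the old seniority on the edges common to both paths. Marks persist and packets are served as in the one-bit policy. Lemma~\ref{lem:bit} holds with the same proof.

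A \emph{move} is a change of path by one user that lowers that user's delay by more than $2nL\beta=4nmKLw$. Let $w_{min}$ be the smallest rate, and let $\bar g$ be the maximum of all $g_e(x)$ over $|x|\le r$.

\begin{theorem}\label{thm:dyn}
Under the seniority policy with regular delays, every sequence of moves, from any initial state, has length at most $r\bar g/(mKL\,w\,w_{min})$. Every state that admits no move satisfies
\[ C\le\OPT+8n^2mKLrw . \]
\end{theorem}
\begin{proof}
Suppose user $j$ moves from $AF$ to $AF'$, where $A$ is the longest common initial segment. Let $f$ and $f'$ be the flows before and after the move. Let $\mu$ and $\mu'$ be the corresponding marginal costs, used as lengths for the type of $j$.

The old path is simple, so it does not contain the first edge of $F'$. Thus $j$ is the most recent user of that edge, and is marked on all of $F'$. By Lemma~\ref{lem:bit}, the gain of $j$ is at most
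\[ \mu(F)-\mu'(F')+nL\beta\le\mu'(F)-\mu'(F')+nL(\beta+w). \]
The gain exceeds $2nL\beta$, and $w\le\beta/2$. By convexity,
\[ C^*(f)-C^*(f')\ge w_j\big(\mu'(F)-\mu'(F')\big)\ge w_{min}\,nL\beta/2=w_{min}\,nmKLw . \]
Since $0\le C^*\le nr\bar g$, the bound on the number of moves follows.

Now consider a state with flow $f$ that admits no move, and use the lengths $\mu_{e,i}(f(e))$. If group $\gamma$ uses $e$, let $P$ be the path of its most recent user on $e$. This user is marked on all of $B$. By Lemma~\ref{lem:bit} and \eqref{eq:short}, changing to $P^e$ would gain at least $\Delta_{e,\gamma}-nL(\beta+w)$. Hence $\Delta_{e,\gamma}\le\frac72nL\beta$. Since $\sum_{e,\gamma}f_\gamma(e)\le nr$, Lemmas~\ref{lem:gap} and~\ref{lem:bit}(c) give
\[ C-\OPT\le\tfrac72n^2Lr\beta+nLr\beta\le4n^2Lr\beta=8n^2mKLrw.\qedhere \]
\end{proof}

\section{Conclusion}\label{sec:conc}
For regular delays, the inefficiency of non-atomic selfish routing with heterogeneous traffic can be removed by local reordering alone. The optimal order makes the social cost convex, and demoting a small fraction of the packets makes every equilibrium flow minimize it.

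The results have limits. They assume that an edge can choose any order, that headers are truthful, and that users do not collude. The policy treats users with different tickets unequally. The atomic bounds are additive and depend on the size of the network. We prove convergence only for the seniority policy, with users who consider their current delay.

We also do not cover delays that differ between the types on one edge. There Lemma~\ref{lem:convex} fails. If type 1 has delay $x_1+ax_2$ behind traffic $x$ and type 2 has delay $ax_1+x_2$, then every order costs $\frac12(x_1^2+x_2^2)+ax_1x_2$, which is not convex for $a>1$. The best PoA that scheduling can achieve for such delays remains open.

\end{document}
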